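\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sk}{sk}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arcsinh}{arcsinh}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ETG}{E_{\rm TG}}
\numberwithin{equation}{section}

\begin{document}

\title[Local smoothing in the energy norm]{Sharp limits on local smoothing in the energy norm for nonsymmetric positive definite systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recent two-grid theories for nonsymmetric systems work in a generic norm and assume that smoothing does not amplify the error. We determine the worst-case cost of this assumption in the norm induced by the symmetric part $H$ of a positive definite matrix $A=H+S$. For the class given by $I\preceq H\preceq\kappa I$ and $\|H^{-1/2}SH^{-1/2}\|_2\le s$, the critical stencil radius is
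\[
\ell=\arcsinh\sqrt{s\arctan s}\,\Big/\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
\]
If $r\le\ell-1$, the class contains a sparse matrix for which every nonzero linear smoother of radius at most $r$ amplifies some error. If $r\ge\ell$, one polynomial smoother of degree at most $r$ is a strict contraction on the whole class. For a family of ill-conditioned sparse matrices and coarse spaces of at most half the dimension, we also find the sharp trade-off between the amplification of a local smoother and the two-grid convergence factor. Finally, for an upwind model problem at a fixed positive mesh P\'eclet number, any fixed sequence of damped Jacobi steps amplifies some error on all sufficiently large grids.
\end{abstract}

\maketitle

\section{Introduction}

A two-grid method alternates between a cheap local iteration, called \textit{smoothing}, and a \textit{coarse-grid correction}. When the system matrix is symmetric positive definite (SPD), both steps are nonexpansive in the energy norm: the Galerkin correction is an orthogonal projector, and the Jacobi iteration is a contraction once it is damped enough. Much of the classical theory rests on these two facts.

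For a nonsymmetric matrix $A$, the first fact can be recovered in the norm of any SPD matrix $X$ by using \textit{compatible transfer operators}~\cite{SM2024}. Given a restriction $R$, one takes the prolongation $P_X=X^{-1}A^TR^T$. For positive definite $A$, Xu~\cite{Xu} obtained a convergence identity in the norm induced by an SPD smoother. He also proved, in any $X$-norm, that if smoothing is nonexpansive and the exact two-grid method converges, then every convergent coarse solver gives a convergent inexact method. As the analogue of the energy norm he proposed $X=H$, the symmetric part of $A$, and he derived a practical prolongation from this choice. Nabben and Rooch~\cite{NR1,NR2} have since obtained optimal transfer operators and V-cycle bounds in a generic norm; see also~\cite{Krzysik}. In~\cite{NR1,NR2}, too, contractivity of the smoother is a hypothesis.

In a smoother-induced norm this hypothesis is easy to meet, since $\|I-A/c\|_2<1$ for all large $c$. For the $H$-norm, two questions arise.

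\begin{itemize}[leftmargin=0.8cm]
\item Is there always a local smoother that does not amplify the error? If not, how wide must its stencil be?
\item If some amplification is accepted, how much is needed for a given two-grid convergence factor, and what does it cost when the coarse solver is inexact?
\end{itemize}

This paper answers the first question in the worst case, and the second on an explicit family of matrices. The results are as follows.

\begin{itemize}[leftmargin=0.8cm]
\item Let $S=A-H$, and suppose that $I\preceq H\preceq\kappa I$ and $\|H^{-1/2}SH^{-1/2}\|_2\le s$. Theorem~\ref{thm:radius} determines the necessary radius to within one. For fixed $s>0$ and $\kappa\to\infty$, it is asymptotic to
\[
\tfrac12\sqrt\kappa\,\arcsinh\sqrt{s\arctan s}.
\]
Below the threshold there is a sparse matrix for which the only nonexpansive linear smoother is the one that does nothing. Hence the hypotheses of~\cite{Xu,NR1,NR2} cannot in general be met in the $H$-norm with a bounded stencil, however small $s$ is and whatever coarse space is used.

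\item For every radius $r$, Theorem~\ref{thm:tradeoff} gives ill-conditioned matrices with at most seven nonzeros per row and the following property. With at most half of the variables on the coarse grid, a smoother of radius at most $r$ and norm $\tau\ge1$ can yield a two-grid factor $\rho<1/\tau$ only if, in the ill-conditioned limit,
\[
(\tau^2-1)(1-\rho^2)\ge s^2(1-\tau\rho)^2.
\]
Diagonal smoothers approach this bound within the family. With a coarse solver of relative accuracy $\varepsilon$, the best factor on the family rises from $\varepsilon$ to $\sqrt\varepsilon$ as $s$ goes from $0$ to $\infty$. The same holds in every inner-product norm that is defined from $A$ independently of the basis.

\item The obstruction already occurs for the convection-diffusion example of~\cite{Xu}. At a fixed positive mesh P\'eclet number, every fixed nonzero polynomial smoother amplifies some error on all large grids (Theorem~\ref{thm:model}).
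\end{itemize}

These are statements about the norm of one cycle, not about divergence. They do not contradict the estimates of~\cite{Xu,NR1,NR2}, but they limit where those estimates apply. Nonlocal smoothers, such as a lexicographic Gauss--Seidel sweep, are not covered by the lower bounds.

The closest earlier work is of two kinds. The perturbation theories of Mandel~\cite{Mandel} and of Bramble, Kwak, and Pasciak~\cite{BKP} prove multigrid convergence for nonsymmetric elliptic problems when the coarsest grid is fine enough. Non-stagnation conditions for minimal residual methods~\cite{EES,SS} concern the Euclidean norm of the residual, where positive definiteness already gives progress in one step. We know of no earlier lower bound that covers all local smoothers in the $H$-norm. Our proofs borrow several known ideas: optimal diagonal scaling~\cite{FS}, the Chebyshev argument for inverses of band matrices~\cite{DMS}, separation arguments for noncommutative polynomials~\cite{HM}, the use of girth to exclude short codewords~\cite{Tanner}, and the role of locally supported near-kernel vectors in smoothing~\cite{LWXZ}.

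Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:radius} determines the critical radius, and Section~\ref{sec:tradeoff} proves the trade-off. Section~\ref{sec:model} treats the convection-diffusion example, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We use the following notation.

\begin{itemize}[leftmargin=1.85cm]
\item[$H$, $S$:] the symmetric and skew-symmetric parts of $A\in\mathbb R^{n\times n}$; $H$ is always SPD.
\item[$\|\cdot\|_X$:] the vector norm $(x^TXx)^{1/2}$ and its operator norm.
\item[$\sk(A)$:] the number $\|H^{-1/2}SH^{-1/2}\|_2=\max_{x,y\neq0}|x^TSy|/(\|x\|_H\|y\|_H)$.
\item[$\sigma_k(T)$:] the $k$th largest singular value of $H^{1/2}TH^{-1/2}$.
\item[$\delta_j$, $\one$:] a coordinate vector and the vector of ones.
\end{itemize}

For $\kappa>1$ and $s>0$, let $\mathcal A(\kappa,s)$ be the set of real matrices, of any order, with $I\preceq H\preceq\kappa I$ and $\sk(A)\le s$. Define
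\begin{equation}\label{ell}
\eta:=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad
\ell:=\frac{\arcsinh\sqrt{s\arctan s}}{\eta}.
\end{equation}
Thus $\cosh\eta=(\kappa+1)/(\kappa-1)$ and $\sinh^2(\ell\eta)=s\arctan s$.

Any finite sequence of linear smoothing steps for $Au=f$ can be written as
\[
u^{(1)}=u^{(0)}+N\big(f-Au^{(0)}\big).
\]
We call $N$ the \textit{smoother} and write $T:=I-NA$. In the graph of $A$, indices $i\ne j$ are adjacent if $a_{ij}\neq0$ or $a_{ji}\neq0$. We say that $N$ has \textit{radius at most $r$} if $N_{ij}=0$ whenever $\dist(i,j)>r$. The remaining entries are arbitrary and may depend on all of $A$.

For example, $\nu$ Jacobi steps with any weights have radius at most $\nu-1$, and a polynomial of degree $r$ in $A$ and $A^T$ has radius at most $r$. Multicolor Gauss--Seidel, additive block methods, and sparse approximate inverses have radii determined by their colors, blocks, and patterns. For every error $e$,
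\begin{equation}\label{energy}
\|Te\|_H^2=\|e\|_H^2-2(He)^TN(Ae)+\|NAe\|_H^2.
\end{equation}

Let $R\in\mathbb R^{n_{\rm c}\times n}$ and $P\in\mathbb R^{n\times n_{\rm c}}$, where $n_{\rm c}<n$ and $A_{\rm c}:=RAP$ is nonsingular. The exact two-grid method has the iteration matrix
\[
\ETG=(I-\Pi)T,\qquad \Pi:=PA_{\rm c}^{-1}RA.
\]
Since $T-\ETG$ has rank at most $n_{\rm c}$,
\begin{equation}\label{EY}
\|\ETG\|_H\ge\sigma_{n_{\rm c}+1}(T).
\end{equation}

Now take $P=P_H=H^{-1}A^TR^T$. Then $A_{\rm c}=P^THP$, and $\Pi$ is the $H$-orthogonal projector onto the range of $P$. Every subspace of dimension $n_{\rm c}$ is this range for some $R$. A coarse solver has \textit{accuracy} $\varepsilon\in(0,1)$ if its relative error in the $A_{\rm c}$-norm is at most $\varepsilon$. With such a solver, the squared $H$-norm of the error after one cycle is at most $\|(I-\Pi)Te\|_H^2+\varepsilon^2\|\Pi Te\|_H^2$, with equality for the solver $(1-\varepsilon)A_{\rm c}^{-1}$. The worst-case inexact convergence factor is therefore $\|E_\varepsilon\|_H$, where
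\[
E_\varepsilon:=(I-\Pi+\varepsilon\Pi)T.
\]
If $\|T\|_H\le\tau\le1$ and $\|\ETG\|_H\le\rho<1$, then \cite[Theorem~4.1]{Xu} gives
\begin{equation}\label{Xu}
\|E_\varepsilon\|_H\le\sqrt{\rho^2+\varepsilon^2(\tau^2-\rho^2)}<1\qquad\forall\,\varepsilon\in(0,1).
\end{equation}
If $\Pi$ projects onto the span of $n_{\rm c}$ leading left singular vectors of $T$ in the $H$-inner product, then
\begin{equation}\label{opt}
\|\ETG\|_H=\sigma_{n_{\rm c}+1}(T),\qquad
\|E_\varepsilon\|_H=\max\{\varepsilon\sigma_1(T),\,\sigma_{n_{\rm c}+1}(T)\};
\end{equation}
compare the optimal transfer operators in~\cite{Xu,NR1}.

\section{The critical radius of a nonexpansive smoother}\label{sec:radius}

By~\eqref{energy}, a local smoother cannot reduce an error $e$ if $He$ and $Ae$ are supported far apart. We first study a tridiagonal family in which this happens. We then show that the general case reduces to this family.

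For $t=(t_1,\dots,t_d)$ with positive entries, define a symmetric matrix $H_t$ and a skew-symmetric matrix $S_d$, both tridiagonal and indexed by $0,\dots,d$, by
\[
x^TH_tx=x_0^2+\sum_{j=1}^d\frac{(x_j-x_{j-1})^2}{t_j},\qquad
(S_d)_{j,j-1}=1\quad(1\le j\le d).
\]
We call $H_t+S_d$ a \textit{chain}. It satisfies
\begin{equation}\label{chain}
H_t\one=\delta_0,\qquad (H_t+S_d)\one=\delta_d.
\end{equation}
The first lemma describes the size of the skew-symmetric part of a chain.

\begin{lemma}\label{lem:sector}
For every $s>0$, we have $\sk(H_t+S_d)<s$ if and only if
\begin{equation}\label{angles}
\sum_{j=1}^d\arctan\frac{t_j}{s}<\arctan s.
\end{equation}
\end{lemma}

\begin{proof}
The spectrum of ${\rm i}H_t^{-1/2}S_dH_t^{-1/2}$ is real and symmetric about zero. Hence $\sk(H_t+S_d)<s$ if and only if the Hermitian matrix $H_t+{\rm i}S_d/s$ is positive definite. Its pivots in Gaussian elimination are $\xi_0+t_1^{-1},\dots,\xi_{d-1}+t_d^{-1},\xi_d$, where $\xi_0=1$ and
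\[
\xi_j=\frac1{t_j}-\frac{t_j^{-2}+s^{-2}}{\xi_{j-1}+t_j^{-1}}
=\frac{\xi_{j-1}-t_j/s^2}{1+t_j\xi_{j-1}}.
\]
If all pivots are positive, then backward induction from $\xi_d>0$ shows that all $\xi_j$ are positive. The converse is clear. As long as $\xi_{j-1}>0$, the recurrence reads
\[
\arctan(s\xi_j)=\arctan(s\xi_{j-1})-\arctan(t_j/s).
\]
Thus all $\xi_j$ are positive exactly when~\eqref{angles} holds.
\end{proof}

Call $t$ \textit{admissible} if $W\preceq H_t\preceq\kappa W$ for some positive diagonal matrix $W$. The second lemma describes admissible sequences.

\begin{lemma}\label{lem:cond}
Let $d\ge1$.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=0.9cm]
\item Some admissible $t$ of length $d$ satisfies $\sum_jt_j=\sinh^2(d\eta)$.
\item Every admissible $t$ of length $d$ satisfies $\sum_jt_j\ge\sinh^2(d\eta)$.
\item If $d\ge2$, deleting any entry of an admissible $t$ leaves an admissible sequence.
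\end{enumerate}
\end{lemma}

\begin{proof}
Write $H_t=D-O$ with $D=\diag(H_t)$. Conjugation by $\diag((-1)^j)$ changes the sign of $O$ and fixes diagonal matrices. If $t$ is admissible, it follows that $D+O\preceq\kappa W\preceq\kappa(D-O)$, that is, $D-(\cosh\eta)O\succeq0$. Conversely, this inequality and its conjugate give
\[
\frac{2}{\kappa+1}D\preceq H_t\preceq\frac{2\kappa}{\kappa+1}D.
\]
Hence $t$ is admissible if and only if the form
\[
Q_t(x):=x_0^2+\sum_{j=1}^d\frac{x_j^2+x_{j-1}^2-2(\cosh\eta)x_jx_{j-1}}{t_j}
\]
is nonnegative.

(i) Put $g_j=\cosh((d-j)\eta)$, $c=\sinh\eta\,\sinh(d\eta)\cosh(d\eta)$, and $t_j=c/(g_{j-1}g_j)$. We have
\[
g_{j-1}+g_{j+1}=2g_j\cosh\eta,\qquad g_{d-1}=g_d\cosh\eta,\qquad c+g_0g_1=g_0^2\cosh\eta.
\]
These identities give $cQ_t(x)=\cosh\eta\sum_j(g_jx_j-g_{j-1}x_{j-1})^2\ge0$. Moreover,
\[
\frac{\sinh\eta}{g_{j-1}g_j}=\tanh((d-j+1)\eta)-\tanh((d-j)\eta),
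\]
so the sum of the $t_j$ telescopes to $\sinh^2(d\eta)$.

(ii) We use the argument of~\cite{DMS}. The tridiagonal matrix $B=W^{-1/2}H_tW^{-1/2}$ has its spectrum in $[1,\kappa]$. Let $q_d$ be the Chebyshev polynomial of degree $d$ for this interval, normalized by $q_d(0)=1$. Then $|q_d|\le1/\cosh(d\eta)$ on $[1,\kappa]$. Since $B^{-1}(I-q_d(B))$ is a polynomial of degree $d-1$ in $B$, its $(0,d)$ entry vanishes. Therefore
\[
|(B^{-1})_{0d}|=\big|(B^{-1/2}\delta_0)^Tq_d(B)B^{-1/2}\delta_d\big|
\le\frac{\sqrt{(B^{-1})_{00}(B^{-1})_{dd}}}{\cosh(d\eta)}.
\]
The diagonal scaling cancels from both sides. Since $(H_t^{-1})_{ij}=1+t_1+\dots+t_{\min\{i,j\}}$, we obtain $\cosh^2(d\eta)\le1+\sum_jt_j$.

(iii) Let $t'$ be $t$ without $t_k$. Given $x'\in\mathbb R^d$, form $x\in\mathbb R^{d+1}$ by repeating the entry $x'_{k-1}$, so that $x_{k-1}=x_k$. Then
\[
0\le Q_t(x)=Q_{t'}(x')-2(\cosh\eta-1)x_k^2/t_k\le Q_{t'}(x').\qedhere
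\]
\end{proof}

By a \textit{word} $w(H,S)$ we mean a product of factors $H$ and $S$; the empty word is $I$. The next lemma bounds how long an error can remain $H$-orthogonal to everything that such products generate from its residual.

\begin{lemma}\label{lem:stag}
Let $A\in\mathcal A(\kappa,s)$, $e\ne0$, and $r\ge0$. If
\[
(He)^Tw(H,S)Ae=0
\]
for all words of length at most $r$, then $r<\ell$.
\end{lemma}

\begin{proof}
Since $\ell>0$, we may assume that $r\ge1$. Put $d=r+1$, and normalize $e$ so that $e^THe=e^TAe=1$. Let $\mathcal K_j$ be the span of the vectors $w(H,S)Ae$ with $w$ of length at most $j$. Decompose $\mathbb R^n$ orthogonally into
\[
\mathcal V_d=\mathcal K_0,\qquad
\mathcal V_{d-j}=\mathcal K_j\cap\mathcal K_{j-1}^\perp\quad(1\le j\le d-1),\qquad
\mathcal V_0=\mathcal K_{d-1}^\perp.
\]
Both $H$ and $S$ map $\mathcal K_j$ into $\mathcal K_{j+1}$. Being symmetric and skew-symmetric, they are block tridiagonal in this decomposition. Also $He\in\mathcal V_0$ and $Ae\in\mathcal V_d$.

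Write $e=z_0+\dots+z_d$ with $z_j\in\mathcal V_j$, and put $Z=(z_0,\dots,z_d)$. Then $\widehat H=Z^THZ$ and $\widehat S=Z^TSZ$ are tridiagonal, $W=Z^TZ$ is diagonal, and
\[
\widehat H\one=Z^THe=\delta_0,\qquad(\widehat H+\widehat S)\one=Z^TAe=\delta_d.
\]
Reading $\widehat S\one=\delta_d-\delta_0$ row by row gives $\widehat S=S_d$. In particular, no $z_j$ is zero, so $Z$ has full column rank and $\widehat H$ is SPD. The row sums of $\widehat H$ give
\[
x^T\widehat Hx=x_0^2+\sum_{j=1}^dc_j(x_j-x_{j-1})^2,\qquad c_j=-\widehat H_{j-1,j}.
\]
Testing with $x=\delta_j+\dots+\delta_d$ shows that $c_j>0$. Thus $\widehat H=H_t$ with $t_j=1/c_j$.

Since $W\preceq H_t\preceq\kappa W$, the sequence $t$ is admissible. We also have $\sk(H_t+S_d)\le\sk(A)\le s$. Applying Lemma~\ref{lem:sector} to $s'>s$ and letting $s'\to s$, we get
\[
\sum_{j=1}^d\varphi_j\le\arctan s<\frac\pi2,\qquad\varphi_j:=\arctan\frac{t_j}s.
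\]
Let $\varphi_k$ be a largest angle. The others are smaller than $\pi/4$. On $(0,\pi/4]$ the function $(\tan\varphi-\varphi)/\varphi^2$ is increasing and less than $1/2$. Hence
\[
\sum_{j\ne k}\tan\varphi_j\le\sum_{j\ne k}\varphi_j+\frac{\varphi_k}2\sum_{j\neq k}\varphi_j
<\sum_{j=1}^d\varphi_j\le\arctan s.
\]
By parts (iii) and (ii) of Lemma~\ref{lem:cond},
\[
\sinh^2(r\eta)\le\sum_{j\ne k}t_j<s\arctan s=\sinh^2(\ell\eta).\qedhere
\]
\end{proof}

We can now prove the main theorem. It leaves at most one integer radius undecided.

\begin{theorem}\label{thm:radius}
Let $\kappa>1$ and $s>0$, let $\ell$ be given by~\eqref{ell}, and let $r\ge0$ be an integer.
\begin{enumerate}[label={\rm(\alph*)},leftmargin=0.9cm]
\item If $r\le\ell-1$, there is a matrix $A\in\mathcal A(\kappa,s)$, of some order $n$ and with at most $11n$ nonzero entries, such that
\[
\|I-NA\|_H>1
\]
for every nonzero $N$ of radius at most $r$.
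\item If $r\ge\ell$, there are a real polynomial $p$ of degree at most $r$ in two noncommuting variables and a number $\gamma<1$, depending only on $\kappa$, $s$, and $r$, such that
\[
\|I-p(H,S)A\|_H\le\gamma\qquad\forall\,A\in\mathcal A(\kappa,s).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $d=r+1\le\ell$, and take $t$ from Lemma~\ref{lem:cond}(i). Then
\[
\sum_j\arctan\frac{t_j}s<\frac{\sinh^2(d\eta)}s\le\arctan s,
\]
so $\sk(H_t+S_d)<s$ by Lemma~\ref{lem:sector}. We couple many copies of this chain.

\textit{Construction.} By~\cite{ES}, finite regular graphs of any degree at least two and arbitrarily large girth exist. Let $\mathcal G$ be a $4d$-regular graph of girth greater than $2d+3$. Every ball of radius $d+1$ in $\mathcal G$ induces a tree. Orient the edges along Euler tours, so that $2d$ arcs leave each vertex. Label the arcs leaving each vertex with $1,\dots,d$, using each label twice.

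The indices of $A$ are the pairs $(v,j)$ with $v$ a vertex of $\mathcal G$ and $0\le j\le d$. For an arc $u\to v$ with label $j$, put $b_{uv}=\delta_{u,j}-\delta_{u,j-1}$. Define
\[
A=I\otimes(H_t+S_d)+\mu\sum_{u\to v}\big(b_{uv}\delta_{v,d}^T-\delta_{v,d}b_{uv}^T\big).
\]
Then $H=I\otimes H_t$. Fix $\mu>0$ so small that $\sk(A)<s$. There are at most $(3d+1)+8d$ nonzero entries for every $d+1$ indices.

Since $t$ is admissible, a positive diagonal congruence moves $A$ into $\mathcal A(\kappa,s)$. This changes neither the graph nor $\sk(A)$, and the inverse congruence on $N$ preserves its radius and $\|I-NA\|_H$. So it suffices to treat $A$ itself.

Let $\one_v$ be the indicator vector of the chain at $v$. Every $b_{uv}$ is orthogonal to all of these vectors. Thus~\eqref{chain} gives
\begin{equation}\label{res}
H\one_v=\delta_{v,0},\qquad A\one_v=\delta_{v,d}+\mu\sum_{u:\,u\to v}b_{uv}.
\end{equation}

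\textit{Separation of supports.} We claim that
\begin{equation}\label{sep}
\dist\big((v,0),\operatorname{supp}A\one_v\big)\ge d.
\end{equation}
Consider the tree induced by the ball of radius $d+1$ about $v$. Give the index $(v,j)$ height $j$. Give height $j$ to all indices in a branch attached to $v$ by an outgoing arc with label $j$. Give height $d$ to all indices in a branch attached by an incoming arc. Heights of adjacent indices differ by at most one, and the support of $A\one_v$ has height $d$. A path of length less than $d$ from $(v,0)$ stays over this tree, so it cannot reach that support. This proves~\eqref{sep}.

Now let $N$ have radius at most $d-1$, and suppose that $\|I-NA\|_H\le1$. By~\eqref{res} and~\eqref{sep}, $(H\one_v)^TNA\one_v=0$. Hence~\eqref{energy} forces $NA\one_v=0$ for every $v$.

\textit{Vanishing of $N$.} Let $z^T$ be a row of $N$ whose index lies in the chain at $v_0$. Then
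\begin{equation}\label{check}
z_{v,d}+\mu\sum_{u:\,u\to v}b_{uv}^Tz=0\qquad\text{for every }v.
\end{equation}
Root the ball of radius $d+1$ at $v_0$. Suppose that $z$ is nonconstant on some chain, and among such chains choose one, at $u$, that is farthest from $v_0$. Its distance from $v_0$ is at most $d-1$, and $z_{u,j}\ne z_{u,j-1}$ for some $j$.

Two arcs with label $j$ leave $u$, so at least one of them ends at a child $v$ of $u$. The vertex $v$ and its neighbors other than $u$ are farther from $v_0$ than $u$ is. Hence $z$ is constant on their chains, and~\eqref{check} gives
\[
z_{v,0}=z_{v,d}=-\mu(z_{u,j}-z_{u,j-1})\ne0.
\]
So some path of length at most $d-1$ leads from the chain at $v_0$ to $(v,0)$. This path stays over the tree. It must therefore use the arc $u\to v$ and pass through $(v,d)$, which contradicts~\eqref{sep}.

Thus $z$ is constant on every chain, and~\eqref{check} gives $z=0$. Hence $N=0$.

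\smallskip
(b) Let $\mathcal M$ be the set of vectors
\[
\big((He)^Tw(H,S)Ae\big)_{w},\qquad A\in\mathcal A(\kappa,s),\quad\|e\|_H=1,
\]
where $w$ runs over the words of length at most $r$. By Lemma~\ref{lem:stag}, $0\notin\mathcal M$. The set $\mathcal M$ is convex, since a convex combination with weight $\lambda$ is realized by $A_1\oplus A_2$ and $\sqrt\lambda\,e_1\oplus\sqrt{1-\lambda}\,e_2$.

It is also compact. Indeed, compress $A$ orthogonally to the span of the vectors $w(H,S)e$ with $w$ of length at most $r+2$. The compression belongs to $\mathcal A(\kappa,s)$, gives the same point of $\mathcal M$, and has order less than $2^{r+3}$. For each order, the pairs $(A,e)$ in question form a compact set.

Separating $0$ from $\mathcal M$, we obtain a polynomial $p_0$ of degree at most $r$ such that
\[
(He)^Tp_0(H,S)Ae\ge\|e\|_H^2
\]
for all $A\in\mathcal A(\kappa,s)$ and all $e$. Since $\|H\|_H\le\kappa$ and $\|S\|_H\le s\kappa$, there is a constant $\Gamma>1$ with $\|p_0(H,S)A\|_H\le\Gamma$ on the class. For $p=\Gamma^{-2}p_0$, the identity~\eqref{energy} gives $\|I-p(H,S)A\|_H^2\le1-\Gamma^{-2}$.
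\end{proof}

For example, if $\kappa=10^6$ and $s=0.1$, then $\ell\approx49.8$. Radius $48$ is insufficient and radius $50$ suffices, whereas radius $0$ suffices for every SPD matrix.

The next corollary shows that, below the threshold, both the hypotheses and the conclusion of~\eqref{Xu} fail.

\begin{corollary}\label{cor:radius}
Let $A$ be the matrix of Theorem~{\rm\ref{thm:radius}(a)}. For every smoother of radius at most $r$ and every restriction with $n_{\rm c}<n$, the method with prolongation $P_H$ has $\|T\|_H>1$ or $\|\ETG\|_H=1$. Moreover, $\|E_\varepsilon\|_H\ge1$ for some $\varepsilon\in(0,1)$.
\end{corollary}

\begin{proof}
If $N=0$, then $\|\ETG\|_H=\|E_\varepsilon\|_H=1$. Otherwise $\|E_\varepsilon\|_H\ge\varepsilon\|T\|_H$ and $\|T\|_H>1$.
\end{proof}

\begin{remark}
The polynomial in part (b) is not explicit, and $\gamma$ is not claimed to be independent of $\kappa$. An explicit choice is $N=\omega(I-q_{r+1}(H))H^{-1}$, with $q_{r+1}$ as in the proof of Lemma~\ref{lem:cond}. With $K=H^{-1/2}SH^{-1/2}$ and $\|x\|_2=1$, we have
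\[
x^T(I-q_{r+1}(H))(I+K)x\ge1-\frac{\sqrt{1+s^2}}{\cosh((r+1)\eta)}.
\]
Hence this smoother is a strict contraction for small $\omega>0$ once $r+1>(\arcsinh s)/\eta$. The ratio of this bound to $\ell$ tends to $1$ as $s\to0$ and to $2$ as $s\to\infty$.
\end{remark}

\begin{remark}
Let $r\le\ell-1$. For a single scaled chain from the proof of (a), one error is $H$-orthogonal to all words of length at most $r$ applied to its residual. So no method that takes its correction from the span of these vectors can reduce that error, even with adaptively chosen coefficients.

A direct sum of such chains is a tridiagonal matrix in $\mathcal A(\kappa,s)$. For it, every smoother of radius at most $r$ satisfies $\|Te\|_H\ge\|e\|_H$ on a subspace of dimension $n/(r+2)$. By~\eqref{EY}, $\|\ETG\|_H\ge1$ for all transfer operators with $n_{\rm c}<n/(r+2)$.
\end{remark}

\begin{remark}
The stronger conclusion $N=0$ in (a) requires a graph that expands. Suppose that an index set $\mathcal I$ together with its neighbors has fewer than $2|\mathcal I|$ elements. Counting equations, we find nonzero vectors $x,y$ supported in $\mathcal I$ with $Hx=A^Ty$. For $N=xy^T/(x^THx)$, the matrix $I-NA$ is an $H$-orthogonal projector, and the radius of $N$ is at most the diameter of $\mathcal I$.
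\end{remark}

\section{The trade-off between amplification and convergence}\label{sec:tradeoff}

Theorem~\ref{thm:radius}(a) does not say how large the amplification is, and it may be tiny for that matrix. We now give matrices on which every effective local smoother amplifies by a fixed factor.

Fix $r\ge0$, $s>0$, and $\theta\in(0,1)$. Let $\mathcal G$ be a $4$-regular graph on $m$ vertices with girth greater than $2r+3$. By Petersen's theorem, its edges split into two $2$-factors. Orienting their cycles gives two permutation matrices $U$ and $V$. The columns of
\[
L=\big(I+U\ \ \ I+\theta V\big)\in\mathbb R^{m\times2m}
\]
correspond to the edges of $\mathcal G$, and each column is nonzero exactly at the two endpoints of its edge. For $\mu>0$ and $n=2m$, define
\begin{equation}\label{family}
A=J^T\Omega J,\qquad
J=\begin{pmatrix}\mu I&0\\ I+U&I+\theta V\end{pmatrix},\qquad
\Omega=\begin{pmatrix}I&-sI\\ sI&I\end{pmatrix}.
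\end{equation}
Then $H=J^TJ$ and $\sk(A)=s$. An entry of $A$ can be nonzero only if the two corresponding edges share a vertex. So $A$ has at most seven nonzeros per row.

Let $\mathcal L$ be the space of matrices $N$ with $N_{ab}=0$ whenever the edges $a$ and $b$ have distance greater than $r$ in the line graph of $\mathcal G$. This space does not depend on $\mu$, and it contains every smoother of radius at most $r$.

\begin{lemma}\label{lem:inj}
The map $N\mapsto LNL^T$ is injective on $\mathcal L$.
\end{lemma}

\begin{proof}
If $Lz=0$ and the support of $z$ is a forest, then $z=0$. Otherwise the row of $Lz$ at a leaf would contain exactly one nonzero term. For $N\in\mathcal L$, each column of $NL^T$ and each row of $N$ is supported on the edges of a ball of radius $r+1$ in $\mathcal G$, which is a tree. Hence $LNL^T=0$ implies first $NL^T=0$ and then $N=0$.
\end{proof}

\begin{theorem}\label{thm:tradeoff}
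Let $A$ be given by~\eqref{family}, let $\tau\ge1$ and $0<\rho<1/\tau$, and put
\[
F(\tau,\rho)=(\tau^2-1)(1-\rho^2)-s^2(1-\tau\rho)^2.
\]
Consider the two requirements
\begin{equation}\label{req}
\|T\|_H\le\tau,\qquad\|\ETG\|_H\le\rho.
\end{equation}
\begin{enumerate}[label={\rm(\alph*)},leftmargin=0.9cm]
\item Suppose that $F(\tau,\rho)<0$. For every $\theta\in(0,1)$ and all sufficiently small $\mu$, no smoother of radius at most $r$ and no transfer operators with $n_{\rm c}\le n/2$ satisfy~\eqref{req}.
\item Suppose that $F(\tau,\rho)>0$. For all sufficiently small $\theta$ and every $\mu$, the requirements~\eqref{req} are met by a positive diagonal smoother, a restriction with $n_{\rm c}=n/2$, and the prolongation $P_H$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $JH^{-1/2}$ is orthogonal, the numbers $\sigma_k(T)$ are the ordinary singular values of
\[
\widehat T=JTJ^{-1}=I-G\Omega,\qquad G=JNJ^T.
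\]

(a) Suppose that~\eqref{req} can be met along a sequence $\mu\to0$. By~\eqref{EY}, $\sigma_1(T)\le\tau$ and $\sigma_{m+1}(T)\le\rho$. Since $\|\Omega^{-1}\|_2\le1$, we have $\|G\|_2\le1+\tau$. The lower right block of $G$ is $LNL^T$. By Lemma~\ref{lem:inj}, the smoothers $N$ are bounded, and we may pass to a convergent subsequence. The other three blocks of $G$ contain a factor $\mu$, so
\[
\widehat T\longrightarrow T_0=\begin{pmatrix}I&0\\-sG_0&I-G_0\end{pmatrix}
\]
for some $G_0\in\mathbb R^{m\times m}$.

All singular values of $T_0$ are at most $\tau$, and $m$ of them are at most $\rho$. Therefore
\[
|\det(I-G_0)|=|\det T_0|\le(\tau\rho)^m.
\]
So $G_0$ has an eigenvalue $\omega\in\mathbb C$ with $\chi:=|1-\omega|\le\tau\rho<1$. Let $v$ be a corresponding unit eigenvector. The orthonormal vectors $(v,0)$ and $(0,v)$ span an invariant subspace of $T_0$, on which $T_0$ acts as
\[
T_\omega=\begin{pmatrix}1&0\\-s\omega&1-\omega\end{pmatrix}.
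\]
Thus $\|T_\omega\|_2\le\tau$, and
\[
0\le\det(\tau^2I-T_\omega^*T_\omega)=(\tau^2-1)(\tau^2-\chi^2)-\tau^2s^2|\omega|^2.
\]
We have $|\omega|\ge1-\chi$. Both $(1-\chi)/(\tau-\chi)$ and $(1-\chi)/(\tau+\chi)$ are nonincreasing in $\chi\in[0,1)$. Hence
\[
\tau^2-1\ge\tau^2s^2\frac{(1-\chi)^2}{\tau^2-\chi^2}\ge s^2\frac{(1-\tau\rho)^2}{1-\rho^2},
\]
which contradicts $F(\tau,\rho)<0$.

(b) Choose $\rho'\in(0,\rho)$ with $F(\tau,\rho')>0$. Since $F(1,\rho')<0$, there is $\tau'\in(1,\tau)$ with $F(\tau',\rho')=0$. Put $\omega=1-\tau'\rho'>0$. Then $T_\omega$ has determinant $\tau'\rho'$ and squared Frobenius norm $\tau'^2+\rho'^2$, so its singular values are $\tau'$ and $\rho'$.

For $N=\diag(0,\omega I)$, we have $G=\diag\big(0,\,\omega(I+\theta V)(I+\theta V)^T\big)$. Consequently,
\[
\|\widehat T-T_\omega\otimes I_m\|_2\le3\theta\sqrt{1+s^2}.
\]
For small $\theta$ this gives $\sigma_1(T)<\tau$ and $\sigma_{m+1}(T)<\rho$. These inequalities persist when the zero block of $N$ is replaced by a small positive multiple of $I$. Now apply~\eqref{opt}.
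\end{proof}

In particular, on these matrices a local smoother cannot make $\rho$ tend to zero unless its norm approaches at least $\sqrt{1+s^2}$. The theorem also determines the best inexact convergence factor.

\begin{corollary}\label{cor:inexact}
Let $A$ be given by~\eqref{family}, let $P=P_H$, and let $0<\varepsilon\le\varrho<\sqrt\varepsilon$. If
\begin{equation}\label{inex}
(\varrho^2-\varepsilon^2)(1-\varrho^2)<s^2(\varepsilon-\varrho^2)^2,
\end{equation}
then, for all sufficiently small $\mu$, we have $\|E_\varepsilon\|_H>\varrho$ for every smoother of radius at most $r$ and every restriction with $n_{\rm c}\le n/2$. If the opposite strict inequality holds and $\theta$ is sufficiently small, then some diagonal smoother and some restriction with $n_{\rm c}=n/2$ give $\|E_\varepsilon\|_H\le\varrho$.
\end{corollary}

\begin{proof}
We have $\|E_\varepsilon\|_H\ge\max\{\varepsilon\|T\|_H,\|\ETG\|_H\}$, with equality for the coarse space in~\eqref{opt}. Apply Theorem~\ref{thm:tradeoff} with $\tau=\varrho/\varepsilon$ and $\rho=\varrho$.
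\end{proof}

The two sides of~\eqref{inex} are equal at a unique $\varrho\in(\varepsilon,\sqrt\varepsilon)$. This value tends to $\varepsilon$ as $s\to0$ and to $\sqrt\varepsilon$ as $s\to\infty$. The value $\varepsilon$ is what~\eqref{Xu} would give for $\tau=1$ and $\rho\to0$. Thus strong nonsymmetry can cost a square root in the convergence factor.

One might hope to avoid this by a different generalization of the energy norm. The next corollary excludes all choices that depend only on the bilinear form of $A$, such as $X=A^TH^{-1}A$.

\begin{corollary}\label{cor:norms}
Suppose that an SPD matrix $X(A)$ is assigned to every positive definite $A$, and that $X(Y^TAY)=Y^TX(A)Y$ for all nonsingular $Y$. Then Theorem~{\rm\ref{thm:tradeoff}} and Corollary~{\rm\ref{cor:inexact}} hold with $X(A)$ in place of $H$.
\end{corollary}

\begin{proof}
Identify $\mathbb R^{2m}$ with $\mathbb C^m$, so that $\Omega$ is multiplication by $1+{\rm i}s$. Every unitary map $Y$ satisfies $Y^T\Omega Y=\Omega$, and hence $Y^TX(\Omega)Y=X(\Omega)$. These maps act transitively on the unit sphere, so $X(\Omega)=cI$ for some $c>0$. Therefore $X(A)=cJ^TJ=cH$.
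\end{proof}

\section{A convection-diffusion example}\label{sec:model}

The matrices in the two main constructions do not come from meshes. For polynomial smoothers, however, amplification already occurs in the test problem of \cite[Section~5]{Xu}. That problem is the first-order upwind discretization of $-\Delta u+au_x+bu_y=f$ on the unit square, with Dirichlet boundary conditions and mesh size $h=1/(m+1)$. With $\alpha=ah/2$ and $\beta=bh/2$, its matrix is
\[
A=I_m\otimes B_\alpha+B_\beta\otimes I_m,\qquad
B_\alpha={\rm tridiag}(-1-2\alpha,\,2+2\alpha,\,-1),
\]
and $H=(1+\alpha)I_m\otimes B_0+(1+\beta)B_0\otimes I_m$. The diagonal of $A$ is scalar. Hence damped Jacobi steps give $T=q(A)$ for a polynomial $q$ with $q(0)=1$.

Put $c=1+2\alpha$, and define a bounded operator $C$ on square-summable sequences $(y_j)_{j\ge1}$ by
\[
(Cy)_1=y_1-cy_2,\qquad(Cy)_j=-y_{j-1}+(1+c)y_j-cy_{j+1}\quad(j\ge2).
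\]

\begin{theorem}\label{thm:model}
Fix $\alpha>0$, $\beta\ge0$, and a nonconstant real polynomial $q$ with $q(0)=1$. Then
\[
\liminf_{m\to\infty}\|q(A)\|_H\ge\|q(C)\|_2>1.
\]
\end{theorem}

\begin{proof}
Number the points of a horizontal grid line $j=1,2,\dots$ from the outflow boundary. Let $x$ be a fixed nonzero sequence of finite support, with $x_0=0$, and put $y_j=x_j-x_{j-1}$. For large $m$,
\[
x^TB_0x=\|y\|_2^2,\qquad(B_\alpha x)_j=y_j-cy_{j+1}.
\]
So the difference sequence of $B_\alpha x$ is $Cy$, and that of $q(B_\alpha)x$ is $q(C)y$.

Take $e=m^{-1/2}\one\otimes x$. The vectors $B_\beta\one$ and $B_0\one$ have only two nonzero entries, and $\|A\|_2$ is bounded in $m$. Hence
\[
q(A)e=m^{-1/2}\one\otimes q(B_\alpha)x+O(m^{-1/2})
\]
in the Euclidean norm, and
\[
\|e\|_H^2\to(1+\alpha)\|y\|_2^2,\qquad\|q(A)e\|_H^2\to(1+\alpha)\|q(C)y\|_2^2.
\]
The sequences $y$ that arise are those with finite support and zero sum. They are dense among the square-summable sequences, which proves the first inequality.

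For the second, let $z_j=c^{-j}$. This sequence is square-summable, and direct computation gives
\[
Cz=0,\qquad(C^T-\lambda I)z=(c-1)\delta_1,\qquad\lambda=1+c-c^2-c^{-1}.
\]
Suppose that $\|q(C)\|_2\le1$. A fixed vector of a Hilbert space contraction is also fixed by its adjoint. So $q(C)z=z$ implies $q(C^T)z=z$. Applying $C^T-\lambda I$ gives $q(C^T)\delta_1=\delta_1$. But if $q$ has degree $k\ge1$, the entry $k+1$ of $q(C^T)\delta_1$ is $(-c)^k$ times the leading coefficient of $q$. This is a contradiction.
\end{proof}

\begin{remark}
The experiments in~\cite{Xu} use $\alpha=\beta$ and four smoothing steps with the matrix $1.5\diag(A)$. This corresponds to $q(x)=(1-x/(6+6\alpha))^4$. As $\alpha\to\infty$, the first row of $q(C)$ tends to
\[
\tfrac1{81}(81,\,65,\,33,\,9,\,1,\,0,\dots),
\]
whose norm is $\sqrt{11957}/81>1.34$. Thus $\|T\|_H>1.34$ for every sufficiently large $\alpha$ and all sufficiently large $m$. This is consistent with the small convergence factors reported in~\cite{Xu}, which are asymptotic factors rather than norms.
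\end{remark}

\section{Conclusions}\label{sec:con}

We have determined, to within one, the smallest radius at which every matrix in $\mathcal A(\kappa,s)$ has a nonzero smoother that is nonexpansive in the $H$-norm. For fixed $s>0$ it grows like $\sqrt\kappa$. Hence a theory that assumes nonexpansive local smoothing cannot cover all positive definite systems in that norm, although the same assumption is easily met in a smoother-induced norm. On an explicit sparse family with $n_{\rm c}\le n/2$, we have also found the sharp amplification needed for a given two-grid factor, in every basis-independent inner-product norm. Two questions remain open: an explicit form of the polynomial in Theorem~\ref{thm:radius}(b), and the sharp trade-off for matrices on regular meshes.

\end{document}
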